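\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\usepackage[a4paper,margin=2.6cm]{geometry}
\allowdisplaybreaks

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Optimal first-order methods for constrained convex optimization with locally Lipschitz continuous gradient and no Lagrange multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

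\begin{abstract}
We study the cost of computing an $\ve$-KKT solution of a convex problem with nonlinear conic constraints and locally Lipschitz continuous gradients. Assuming that a Lagrange multiplier exists, Lu and Mei obtained an operation complexity of $\cO(\ve^{-1}\log\ve^{-1})$ in the convex case and $\cO(\ve^{-1/2}\log\ve^{-1})$ in the strongly convex case. We show that no multiplier is needed. Our augmented Lagrangian methods, which rely on a \emph{decreasing} penalty parameter, use $\cO(\ve^{-1}\log\ve^{-1})$ operations on every convex problem with a nonempty bounded solution set, and $\cO(\ve^{-1})$ operations on every feasible strongly convex problem. If a multiplier does exist, the same methods use only $\cO(\ve^{-1})$ and $\cO(\ve^{-1/2})$ operations, and the solution set may be unbounded. On a bounded domain, the leading term of the convex bound is logarithmic, rather than linear, in the norm of the multiplier. The methods have a verifiable stopping rule and use no problem constant other than the convexity parameter. We prove that all four bounds are optimal among dimension-free bounds for deterministic methods.
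\end{abstract}

\section{Introduction}

This paper is concerned with the constrained convex problem
\begin{equation}\label{prob}
F^*=\min\{F(x):=f(x)+P(x)\ :\ -g(x)\in\cK\}
\end{equation}
in the setting of Lu and Mei \cite{LM}. The functions $f,P:\rr^n\to(-\infty,\infty]$ are proper, closed and convex, and $\cK\subseteq\rr^m$ is a closed convex cone with dual cone $\cK^*$. The map $g:\rr^n\to\rr^m$ is $\cK$-convex, which means that $\ip{\lambda}{g(\cdot)}$ is convex for every $\lambda\in\cK^*$. On the closure of $\dom(P)$, which need not be bounded, $f$ and $g$ are differentiable with \emph{locally Lipschitz} continuous gradients. The goal is an \emph{$\ve$-KKT solution}, that is, a pair $(x,\lambda)\in\dom(P)\times\cK^*$ with
\begin{equation}\label{kkt}
\dist\big(0,\nabla f(x)+\partial P(x)+\nabla g(x)\lambda\big)\le\ve,\qquad \dist\big(g(x),\cN_{\cK^*}(\lambda)\big)\le\ve .
\end{equation}
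The cost of a method is its \emph{operation complexity}: the number of evaluations of $f$, $g$, their gradients, the proximal operator of $P$, and the projection onto $\cK^*$.

For compact domains and Lipschitz continuous gradients, bounds for criteria like \eqref{kkt} were obtained by penalty and augmented Lagrangian (AL) methods in \cite{BL,LaMo13,LaMo16,LZ}. For the general problem \eqref{prob}, the main theorem of Lu and Mei \cite[Theorem 5]{LM} gives $\cO(\ve^{-1}\log\ve^{-1})$ operations if $f$ is convex and $\cO(\ve^{-1/2}\log\ve^{-1})$ if $f$ is strongly convex. Recently, Sujanani, Ghadimi and Wolkowicz \cite{SGW} removed the logarithm from the first of these bounds for linear equality constraints, a compact domain and a Lipschitz continuous gradient.

These results assume that \eqref{prob} has a \emph{Lagrange multiplier}, namely a vector $\lambda^*\in\cK^*$ with $F(x)+\ip{\lambda^*}{g(x)}\ge F^*$ for all $x$. This already fails for $\min\{x:x^2\le0\}$, and it can fail for semidefinite programs without a strictly feasible point. Even when $\lambda^*$ exists it may be very large, and the convex bound of \cite{LM} grows at least linearly with $\|\lambda^*\|$. Relaxing the constraints by $\ve$ creates a multiplier, but in general one can only bound its norm by $\cO(\ve^{-1})$. An estimate linear in that norm then gives nothing better than $\ve^{-2}$.

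Work that avoids multipliers has aimed at other guarantees. Necoara, Patrascu and Glineur \cite{NPG} proved an $\cO(\ve^{-3/2})$ bound for accuracy in objective value and feasibility, with affine $g$ and a compact domain. Level-set methods \cite{ABDFR,DLL} also measure accuracy in this way. Andrews, Carpentier and Taylor \cite{ACT} analyzed the convergence of inexact AL iterations without a constraint qualification. We know of no published operation complexity bound for \eqref{kkt} in the setting of \eqref{prob} without a multiplier.

We determine this complexity. Our hypothesis (Assumption \ref{ass}) holds under the assumption of \cite{LM}, and also whenever the solution set of \eqref{prob} is nonempty and bounded. Table \ref{tab} compares the results.

\begin{table}[H]
\centering\small
\begin{tabular}{l||cc||cc}
\hline
&\multicolumn{2}{c||}{A multiplier exists}&\multicolumn{2}{c}{No multiplier assumed}\\
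&convex&strongly convex&convex&strongly convex\\\hline
\cite{LM}&$\ve^{-1}\log\ve^{-1}$&$\ve^{-1/2}\log\ve^{-1}$&--&--\\
\cite{SGW} ($Ax=b$, compact domain)&$\ve^{-1}$&$\ve^{-1/2}\log\ve^{-1}$&--&--\\
Here (upper and lower bounds)&$\ve^{-1}$&$\ve^{-1/2}$&$\ve^{-1}\log\ve^{-1}$&$\ve^{-1}$\\\hline
\end{tabular}
\caption{Order of the operation complexity for an $\ve$-KKT solution.}\label{tab}
\end{table}

Our methods run the usual AL schedule backwards. In the convex case we start with a large penalty parameter and a large Tikhonov weight, and halve both after every multiplier update. Their ratio is fixed, so each subproblem costs $\cO(\ve^{-1})$ operations, while the bound on the stationarity residual is halved at each step. The difficulty is to keep the feasibility residual below $\ve$ as the penalty weakens. Lemma \ref{lem:pot} shows that the increases of its square \emph{telescope}, so the tolerance does not have to be divided among the steps.

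In summary, we contribute the following.
\begin{itemize}
\item For convex $f$, a parameter-free method that attains the order of \cite[Theorem 5]{LM} without a multiplier and improves it to $\cO(\ve^{-1})$ with one (Theorem \ref{thm:cvx}).
\item For strongly convex $f$, a method that uses $\cO(\ve^{-1})$ operations without a multiplier and $\cO(\ve^{-1/2})$ with one (Theorem \ref{thm:sc}).
\item Lower bounds that match both theorems in their dependence on $\ve$ and on the multiplier norm (Theorem \ref{thm:low}).
\end{itemize}

Subsection \ref{sec:not} fixes notation. Section \ref{sec:unc} describes the subproblem solver, Section \ref{sec:con} the AL methods, and Section \ref{sec:low} the lower bounds. The theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:end} discusses limitations.

\subsection{Notation and terminology}\label{sec:not}

Norms are Euclidean or the induced operator norm, $t_+=\max\{t,0\}$, and $\nabla g$ is the transposed Jacobian. For a closed convex set $\Omega$, we write $\Pi_\Omega$ for the projection and $\cN_\Omega$ for the normal cone. We set $\prox_{aP}(z)=\arg\min_x\{aP(x)+\frac12\|x-z\|^2\}$ and
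\[
B(z,r)=\{x\in\dom(P):\|x-z\|\le r\}.
\]
By compactness, $\nabla f$ and $\nabla g$ are Lipschitz continuous on every such set. A differentiable function $\phi$ has \emph{convexity parameter} $\nu\ge0$ if $\phi(y)\ge\phi(x)+\ip{\nabla\phi(x)}{y-x}+\frac\nu2\|y-x\|^2$ for all $x,y\in\dom(P)$. Throughout, $\mu\ge0$ is a convexity parameter of $f$. Infeasibility is measured by the finite convex function
\[
d(x)=\dist(g(x),-\cK)=\max\{\ip{\lambda}{g(x)}:\lambda\in\cK^*,\ \|\lambda\|\le1\}.
\]
When an expression $\cO(\cdot)$ contains only $\ve$, the instance is fixed and $\ve\downarrow0$. Otherwise $\cO(\cdot)$ hides only an absolute constant.

\section{An accelerated method with a relative termination criterion for unconstrained optimization}\label{sec:unc}

Our subproblems have the form $\min_z\{\phi(z)+P(z)\}$. Here $\phi$ is differentiable on the closure of $\dom(P)$, has convexity parameter $\nu>0$, and has a gradient that is Lipschitz continuous on bounded subsets of $\dom(P)$. Given $z\in\dom(P)$, we need a pair $(\hat z,v)$ with
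\begin{equation}\label{rel}
v\in\nabla\phi(\hat z)+\partial P(\hat z),\qquad \|v\|\le\frac\nu8\|\hat z-z\|.
\end{equation}
Relative criteria of this kind go back to \cite{Ro,SS}.

The ideas in this section are known; we give the details because we need a bound that is both local and free of logarithms. Algorithm \ref{alg:apg} is a standard accelerated proximal gradient (APG) method \cite{GN,Ts}, and we control its trial points by a variant of the argument in \cite{LM}. Algorithm \ref{alg:ar} is the accumulative regularization of \cite{AZ,LOZ}; see \cite{SGW} for a composite version on compact domains.

\begin{algorithm}[H]
\caption{An APG method with backtracking for $\min\{\psi+P\}$}\label{alg:apg}
\begin{algorithmic}[1]
\REQUIRE $\psi$, a convexity parameter $c>0$ of $\psi$, and $z\in\dom(P)$. Set $x=z$, $A=0$, $\ell=c$.
\WHILE{$A<2^{16}/c$}
\STATE Let $a>0$ solve $\ell a^2=A+a$, put $\alpha=a/(A+a)$, and compute
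\[
y=(1-\alpha)x+\alpha z,\quad z'=\prox_{aP}(z-a\nabla\psi(y)),\quad x'=(1-\alpha)x+\alpha z'.
\]
\STATE If $\psi(x')\le\psi(y)+\ip{\nabla\psi(y)}{x'-y}+\frac\ell2\|x'-y\|^2$, accept the trial and set $(x,z,A)\leftarrow(x',z',A+a)$. Otherwise double $\ell$.
\ENDWHILE
\STATE Output $x$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{An accelerated method with the termination criterion \eqref{rel}}\label{alg:ar}
\begin{algorithmic}[1]
\REQUIRE $\phi$, $\nu>0$ and $z\in\dom(P)$. Set $\psi_0=\phi$, $z_0=z$ and $c_i=2^i\nu$ for $i\ge0$.
\FOR{$i=1,2,\dots$}
\STATE Let $z_i$ be the output of Algorithm \ref{alg:apg} for $(\psi_{i-1},c_{i-1},z_{i-1})$. Put $\psi_i=\psi_{i-1}+\frac{c_i}2\|\cdot-z_i\|^2$.
\STATE Compute $\hat z=\prox_{P/c_i}(z_i-\nabla\psi_i(z_i)/c_i)$ and $v=c_i(z_i-\hat z)-\nabla\psi_i(z_i)+\nabla\phi(\hat z)$.
\STATE If $\|v\|\le\frac\nu8\|\hat z-z\|$, stop and output $(\hat z,v)$.
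\ENDFOR
\end{algorithmic}
\end{algorithm}

The following bound is proved in Subsection \ref{sec:p1}.

\begin{thm}\label{thm:inner}
Let $z^*$ minimize $\phi+P$, and let $L\ge\nu$ be a Lipschitz constant of $\nabla\phi$ on $B(z^*,2\|z-z^*\|)$. Then Algorithm \ref{alg:ar} outputs a pair satisfying \eqref{rel} after $\cO(\sqrt{L/\nu})$ evaluations of $\phi$, $\nabla\phi$ and the proximal operator of $P$.
\end{thm}

\section{Augmented Lagrangian methods for constrained convex optimization}\label{sec:con}

Fix an initial point $\bar x\in\dom(P)$ and a tolerance $\ve\in(0,1]$. In place of a multiplier, we ask only that the penalty function $F+Rd$ stay above $F^*$ \emph{far away} from a solution.

\begin{ass}\label{ass}
Problem \eqref{prob} has an optimal solution $x^*$, and for some $R\ge\max\{1,\|\bar x-x^*\|\}$,
\begin{equation}\label{far}
F(x)+R\,d(x)\ge F^*\qquad\text{whenever }\|x-x^*\|>R.
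\end{equation}
\end{ass}

The role of the multiplier norm is taken by
\begin{equation}\label{Lam}
\Lambda_\ve=\max\left\{R,\ \sup_{x\in\dom(P)}\frac{F^*-F(x)}{\max\{d(x),\ve\}}\right\}.
\end{equation}

\begin{lemma}\label{lem:ass}
Let $x^*$ be an optimal solution of \eqref{prob}.
\begin{itemize}
\item[(i)] Assumption \ref{ass} holds if a Lagrange multiplier exists or if the solution set is bounded.
\item[(ii)] Under Assumption \ref{ass}, $\Lambda_\ve\le\max\{R,\Delta/\ve\}$, where $\Delta=F^*-\min_{B(x^*,R)}F<\infty$. Moreover, $\Lambda_\ve\le\max\{R,\|\lambda^*\|\}$ for every Lagrange multiplier $\lambda^*$.
\end{itemize}
\end{lemma}

\begin{proof}
A multiplier gives $F+\|\lambda^*\|d\ge F^*$ everywhere, which proves both claims about $\lambda^*$. Suppose next that all solutions are at distance less than $r$ from $x^*$. The set $\{x:\|x-x^*\|=r,\ F(x)\le F^*\}$ is compact and contains no feasible point. On it $F$ is bounded below and $d$ is bounded away from zero. Hence $F+\beta d\ge F^*$ on the sphere $\|x-x^*\|=r$ for some $\beta\ge0$. As $F+\beta d$ is convex and equals $F^*$ at $x^*$, the inequality persists outside the sphere. So $R=\max\{1,\|\bar x-x^*\|,r,\beta\}$ works. The first bound in (ii) follows by treating $\|x-x^*\|\le R$ and $\|x-x^*\|>R$ separately.
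\end{proof}

In particular, Assumption \ref{ass} holds if $\dom(P)$ contains a feasible point and either $\mu>0$ or $\dom(P)$ is bounded. In the latter case, any $R\ge1$ that bounds the diameter of $\dom(P)$ will do.

Our bounds involve only local constants. Let $L_{\nabla f}$ and $L_{\nabla g}$ be Lipschitz constants of $\nabla f$ and $\nabla g$ on $\cQ=B(x^*,90R)$, and define
\begin{equation}\label{const}
L_g=\sup_{x\in\cQ}\|\nabla g(x)\|,\qquad H=1+L_g^2+L_{\nabla g}R(L_g+R),\qquad L_\ve=L_{\nabla f}+L_{\nabla g}\Lambda_\ve .
\end{equation}
The algorithms use neither these constants nor $R$ and $\Lambda_\ve$.

\subsection{An AL method with decreasing penalty parameters}

We work with the relaxed constraint $g(x)\in C$, where $C=\{s:\dist(s,-\cK)\le\ve/2\}$. The gradient of $\frac12\dist^2(\cdot,C)$ is the nonexpansive map
\begin{equation}\label{S}
S(s)=s-\Pi_C(s)=\Big(1-\frac{\ve}{2\|\pi\|}\Big)_+\pi,\qquad\pi=\Pi_{\cK^*}(s),
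\end{equation}
with $S(s)=0$ if $\pi=0$. It costs one projection onto $\cK^*$.

\begin{algorithm}[H]
\caption{An AL method with decreasing penalty parameters}\label{alg:sweep}
\begin{algorithmic}[1]
\REQUIRE $x^{-1}\in\dom(P)$, $\rho_0>0$ and $\tau\ge0$. Set $\lambda^{-1}=0$, $\rho_k=2^{-k}\rho_0$, $\sigma_k=\tau^2\rho_k$, $\nu_k=\mu+\sigma_k$.
\FOR{$k=0,1,\dots$}
\STATE Let $(x^k,v^k)$ be the output of Algorithm \ref{alg:ar} for $(\phi_k,\nu_k,x^{k-1})$, where
\[
\phi_k(x)=f(x)+\frac{\rho_k}2\dist^2\Big(g(x)+\frac{\lambda^{k-1}}{\rho_k},\,C\Big)+\frac{\sigma_k}2\|x-\bar x\|^2 .
\]
\STATE Set $\lambda^k=\rho_kS\big(g(x^k)+\lambda^{k-1}/\rho_k\big)$, \ $w^k=(\lambda^k-\lambda^{k-1})/\rho_k$, \ $u^k=v^k-\sigma_k(x^k-\bar x)$.
\STATE If $k=0$ and $\|w^0\|^2+\mu\|x^0-x^{-1}\|^2/\rho_0>\ve^2/16$, return $x^0$ with status \emph{rejected}.
\STATE If $\|u^k\|\le\ve$, return $(x^k,\lambda^k)$ with status \emph{solved}.
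\STATE If $\tau\|x^k-\bar x\|>\ve/4$, return with status \emph{aborted}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Halving a Tikhonov weight is a familiar continuation device \cite{AH}, and the multiplier update is a dual proximal step \cite{Ro}. What matters here is their coupling: the primal center is fixed, the dual center moves, and $\sigma_k/\rho_k$ is constant.

We call the input of Algorithm \ref{alg:sweep} \emph{admissible} if
\[
\|x^{-1}-x^*\|\le15R,\qquad\nu_0\ge\ve/R,\qquad\nu_0\rho_0\ge1,
\]
and one of the following holds: (a) $\mu=0$, $0<\tau\le\ve$ and $x^{-1}=\bar x$; (b) $\mu>0$ and $\tau=0$. The three theorems of this section are proved in Subsection \ref{sec:p2}.

\begin{thm}\label{thm:sweep}
Let Assumption \ref{ass} hold and let the input of Algorithm \ref{alg:sweep} be admissible.
\begin{itemize}
\item[(i)] Every iteration $k$ that is performed satisfies $\|x^k-x^*\|\le15R$ and $\nu_k\ge\ve/(40R)$.
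\item[(ii)] The algorithm returns no later than at the first $k$ with $\nu_k\rho_k\le1$. If the status is ``solved'', the output $(x,\lambda)$ is an $\ve$-KKT solution of \eqref{prob}, and
\begin{equation}\label{extra}
\ip{\lambda}{g(x)}\ge0,\qquad F(x)\le F^*+15R\ve .
\end{equation}
\item[(iii)] Iteration $k$ uses $\cO\big(1+\sqrt{(L_\ve+\rho_kH)/\nu_k}\,\big)$ operations.
\end{itemize}
\end{thm}

\begin{rem}
When $\|\lambda\|$ is of order $\ve^{-1}$, condition \eqref{kkt} alone does not force $F(x)$ to be nearly optimal. The additional guarantee \eqref{extra} rules out such spurious outputs.
\end{rem}

\subsection{A parameter-free method for problem \eqref{prob} with $\mu=0$}

Algorithm \ref{alg:sweep} succeeds if $\tau$ is small enough and $\rho_0$ is large enough. The next method searches for both values. In round $j$, all candidate runs have the same budget $K/\tau$. A rejected run costs a single iteration, and at most one run per round is not rejected.

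\begin{algorithm}[H]
\caption{A parameter-free AL method for problem \eqref{prob} with $\mu=0$}\label{alg:cvx}
\begin{algorithmic}[1]
\REQUIRE $\ve\in(0,1]$ and $\bar x\in\dom(P)$.
\FOR{$j=1,2,\dots$}
\FOR{$i=j,j-1,\dots,0$}
\STATE Put $\tau=2^{-i}\ve$, $K=j2^{j-i}$ and $\rho_0=2^K/\tau$. Run Algorithm \ref{alg:sweep} with input $(\bar x,\rho_0,\tau)$.
\STATE If the status is \emph{solved}, stop with its output. If it is \emph{aborted}, go to the next $j$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:cvx}
Under Assumption \ref{ass}, Algorithm \ref{alg:cvx} outputs an $\ve$-KKT solution of \eqref{prob} satisfying \eqref{extra}. The number of operations is
\begin{equation}\label{Ncvx}
\cO\left(\left(\frac{R\sqrt H}{\ve}+\sqrt{\frac{RL_\ve}{\ve}}\right)\log(2\Lambda_\ve)\right).
\end{equation}
This is always $\cO(\ve^{-1}\log\ve^{-1})$, and it is $\cO(\ve^{-1})$ if a Lagrange multiplier exists.
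\end{thm}

\begin{rem}\label{rem:known}
(i) If $\dom(P)$ is bounded, $R$ and $H$ can be chosen independently of $\lambda^*$. The coefficient of $\ve^{-1}$ in \eqref{Ncvx} is then logarithmic in $\|\lambda^*\|$.

(ii) If $R$ and $\Lambda_\ve$ are known, no search is needed. The proof shows that one run of Algorithm \ref{alg:sweep} with $\tau=\ve/(64R)$ and $\rho_0=64\Lambda_\ve/\tau$ succeeds.
\end{rem}

\subsection{A method for problem \eqref{prob} with $\mu>0$}

With strong convexity we take $\tau=0$, so no run is aborted. The penalty is doubled until a run is not rejected, and that run lowers it again.

\begin{algorithm}[H]
\caption{An AL method for problem \eqref{prob} with $\mu>0$}\label{alg:sc}
\begin{algorithmic}[1]
\REQUIRE $\ve\in(0,1]$, $\mu>0$ and $\bar x\in\dom(P)$. Set $\hat x_{-1}=\bar x$.
\FOR{$j=0,1,\dots$}
\STATE Run Algorithm \ref{alg:sweep} with input $(\hat x_{j-1},2^j/\mu,0)$.
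\STATE If the status is \emph{solved}, stop with its output. Otherwise let $\hat x_j$ be the returned point.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:sc}
Let Assumption \ref{ass} hold, $\mu>0$ and $\ve\le\min\{1,\mu R\}$. Then Algorithm \ref{alg:sc} outputs an $\ve$-KKT solution of \eqref{prob} satisfying \eqref{extra}. The number of operations is
\begin{equation}\label{Nsc}
\cO\left(\sqrt{\frac{H\Lambda_\ve}{\mu\ve}}+\left(1+\sqrt{\frac{L_\ve}\mu}\right)\log\frac{2\mu\Lambda_\ve}{\ve}\right).
\end{equation}
This is always $\cO(\ve^{-1})$, and it is $\cO(\ve^{-1/2})$ if a Lagrange multiplier exists.
\end{thm}

\begin{rem}
One method attains all four orders for \eqref{kkt} without knowing $\mu$. Let process $0$ be Algorithm \ref{alg:cvx}, and let process $p\ge1$ be Algorithm \ref{alg:sc} with the guess $\mu=2^{1-p}$. Execute the $t$th operation of process $p$ at time $t(p+1)^2$, so that at most $2T$ operations occur by time $T$. Accept an output only if $\|u^k\|\le\ve$ and $\|w^k\|\le\ve/2$. It is then an $\ve$-KKT solution by \eqref{incl} and \eqref{feas} below, whose proofs do not depend on the guess. A process with a valid guess is slowed down by a factor independent of $\ve$.
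\end{rem}

\section{Lower complexity bounds}\label{sec:low}

For $\mu\in\{0,1\}$ and $D\in[1,\infty]$, let $\cP(\mu,D)$ consist of the instances of \eqref{prob}, in all dimensions, with the following properties.
\begin{itemize}
\item $P$ is the indicator function of a closed convex subset of the unit ball that contains $\bar x=0$ and a feasible point.
\item $f$ has convexity parameter $\mu$. On $\dom(P)$, $\nabla f$ and $\nabla g$ are $1$-Lipschitz continuous and have norm at most $2$.
\item If $D<\infty$, there is a Lagrange multiplier of norm at most $D$.
\end{itemize}
Put $D_\ve=\min\{D,\ve^{-1}\}$. On this class one can take $R=2$, and then $H\le13$ and $\Lambda_\ve\le4D_\ve$. Theorems \ref{thm:cvx} and \ref{thm:sc} therefore give the bounds
\begin{equation}\label{classbound}
\cO\big(\ve^{-1}\log(2D_\ve)\big)\ \text{ on }\cP(0,D),\qquad\cO\big(\sqrt{D_\ve/\ve}\,\big)\ \text{ on }\cP(1,D).
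\end{equation}

A \emph{deterministic method} chooses each operation, its argument, and the final output as arbitrary functions of the earlier answers. No linear span condition is imposed. The next theorem, proved in Subsection \ref{sec:p3}, shows that both bounds in \eqref{classbound} are tight for every $D$.

\begin{thm}\label{thm:low}
Let $0<\ve\le1/100$ and $D\in[1,\infty]$. A deterministic method that finds an $\ve$-KKT solution of every instance in the stated class needs, on some instance,
\begin{itemize}
\item[(i)] for $\cP(0,D)$, at least $\lfloor\log(2D_\ve)/(16\ve)\rfloor$ proximal and projection operations in total;
\item[(ii)] for $\cP(1,D)$, at least $\lfloor\frac13\sqrt{D_\ve/\ve}\rfloor-1$ proximal and projection operations in total;
\item[(iii)] for $\cP(0,\infty)$, at least $\lfloor1/(20\ve)\rfloor$ evaluations of $(g,\nabla g)$.
\end{itemize}
In each case the other operations may be used without limit.
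\end{thm}

\begin{rem}\label{rem:low}
(i) For accuracy in objective value and feasibility, $\cO(\ve^{-1/2})$ gradient evaluations suffice when a multiplier exists \cite{ZL}. Statement (iii) shows that for \eqref{kkt} with no multiplier bound, even the gradient count of Algorithm \ref{alg:cvx} can be improved by at most a logarithmic factor.

(ii) Condition \eqref{far} cannot simply be dropped. A variant of the instance for (i), given at the end of Subsection \ref{sec:p3}, shows that no dimension-free bound can depend only on $\ve$, $\|\bar x-x^*\|$ and the Lipschitz constants of $f$, $g$ and their gradients.
\end{rem}

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of the main result in Section \ref{sec:unc}}\label{sec:p1}

\begin{lemma}\label{lem:apg}
Let $(\psi,c,z)$ be the input of Algorithm \ref{alg:apg}, let $p$ minimize $\Psi=\psi+P$, and put $r=\|z-p\|$. Let $L\ge c$ be a Lipschitz constant of $\nabla\psi$ on $B(p,2r)$. Then the algorithm makes $\cO(\sqrt{L/c})$ trials, and its output satisfies $\|x-p\|\le2^{-8}r$.
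\end{lemma}

\begin{proof}
Consider an accepted trial and write $A'=A+a$. We have $x'-y=\alpha(z'-z)$ and $A'\ell\alpha^2=1$. The acceptance test, convexity, and the definition of $z'$ give
\begin{align*}
A'\Psi(x')&\le A\Psi(x)+a\big[\psi(y)+\ip{\nabla\psi(y)}{z'-y}+P(z')\big]+\tfrac12\|z'-z\|^2\\
&\le A\Psi(x)+a\Psi(p)+\tfrac12\|z-p\|^2-\tfrac12\|z'-p\|^2 .
\end{align*}
Hence $A(\Psi(x)-\Psi(p))+\frac12\|z-p\|^2\le\frac12r^2$ at all times. It follows that $z$, and by convexity also $x$ and $y$, remain in $B(p,r)$. At termination, $\frac c2\|x-p\|^2\le r^2/(2A)$ yields $\|x-p\|\le2^{-8}r$.

Now consider any trial. Since $p=\prox_{aP}(p-a\nabla\psi(p))$, we have $\|z'-p\|\le(1+aL)r$. With $\alpha a=1/\ell$, this gives $\|x'-p\|\le(1+L/\ell)r$. If $\ell\ge L$, then $x'\in B(p,2r)$ and the trial is accepted. So $\ell\le2L$ throughout, and at most $\log_2(2L/c)$ trials fail. Each accepted trial increases $\sqrt A$ by at least $a/(2\sqrt{A'})=1/(2\sqrt\ell)\ge1/\sqrt{8L}$, which bounds their number.
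\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:inner}}]
The inclusion in \eqref{rel} is the optimality condition for $\hat z$. Put $r=\|z-z^*\|$ and $q=2^{-8}$. Let $I$ be the least $i\ge1$ with $c_i\ge L$, and let $p_i$ minimize $\psi_i+P$, so that $p_0=z^*$. We claim that each iteration $i\le I$ that is reached satisfies
\begin{equation}\label{arind}
\|z_i-p_{i-1}\|\le q^ir,\qquad\|z_i-p_i\|\le q^ir,\qquad\|p_i-z^*\|\le2qr .
\end{equation}
The proximal operator of $(\psi_{i-1}+P)/c_i$ maps $z_i$ to $p_i$ and fixes $p_{i-1}$. By firm nonexpansiveness,
\[
\|z_i-p_i\|^2+\|p_i-p_{i-1}\|^2\le\|z_i-p_{i-1}\|^2 .
\]
So the first inequality in \eqref{arind}, for all indices up to $i$, implies the other two. For $i=1$ it is Lemma \ref{lem:apg}. If \eqref{arind} holds for some $i<I$, then $B(p_i,2q^ir)\subseteq B(z^*,2r)$. On this set $\nabla\psi_i$ has Lipschitz constant $L+2c_i\le3L$, and Lemma \ref{lem:apg} gives the first inequality for $i+1$. This proves the claim. It also shows that the first $I$ iterations cost $\sum_{i=0}^{I-1}\cO(\sqrt{L/c_i})=\cO(\sqrt{L/\nu})$.

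It remains to check that the test is passed if iteration $I$ is reached. On $B(z^*,2r)$, $\nabla\psi_I$ is $3c_I$-Lipschitz continuous. Hence $\|\hat z-p_I\|\le4q^Ir$, $\|\hat z-z_I\|\le5q^Ir$, and $\hat z\in B(z^*,2r)$. By \eqref{arind}, $\|z_{j+1}-z_j\|\le(1+q)q^jr$, so $\|z_I-z_j\|\le2q^jr$. Since
\[
v=c_I(z_I-\hat z)+\nabla\phi(\hat z)-\nabla\phi(z_I)-\sum_{j=1}^{I-1}c_j(z_I-z_j),
\]
we obtain $\|v\|\le10\nu r\sum_{j\ge1}(2q)^j\le\nu r/12$. Strong convexity gives $\|\hat z-z^*\|\le r/12$. Thus $\|\hat z-z\|\ge11r/12$ and $\|v\|\le\nu\|\hat z-z\|/11$.
\end{proof}

\subsection{Proof of the main results in Section \ref{sec:con}}\label{sec:p2}

Consider a run of Algorithm \ref{alg:sweep} with admissible input, under Assumption \ref{ass}. The support function of $C$ equals $\frac\ve2\|\cdot\|$ on $\cK^*$ and $+\infty$ elsewhere, so
\[
\tfrac12\dist^2(s,C)=\max_{\pi\in\cK^*}\big\{\ip\pi s-\tfrac\ve2\|\pi\|-\tfrac12\|\pi\|^2\big\}.
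\]
As $g$ is $\cK$-convex, $\phi_k$ has convexity parameter $\nu_k>0$. Its gradient
\begin{equation}\label{grad}
\nabla\phi_k(x)=\nabla f(x)+\rho_k\nabla g(x)S\big(g(x)+\lambda^{k-1}/\rho_k\big)+\sigma_k(x-\bar x)
\end{equation}
is Lipschitz continuous on bounded subsets of $\dom(P)$. By Theorem \ref{thm:inner}, every iteration is well defined. We abbreviate $\Lambda=\Lambda_\ve$ and write
\begin{gather*}
y^k=x^k-\bar x,\qquad\delta_k=\|x^k-x^{k-1}\|,\qquad e_k=\|x^k-x^*\|,\\
a_k=\nu_k/\rho_k=\tau^2+\mu/\rho_k,\qquad G_k=F^*-F(x^k)-\ip{\lambda^k}{g(x^k)} .
\end{gather*}
Note that $\|v^k\|\le\nu_k\delta_k/8$ and that $a_k$ is nondecreasing. The first lemma concerns a single iteration.

\begin{lemma}\label{lem:step}
Every iteration $k$ that is performed satisfies $\lambda^k\in\cK^*$ and
\begin{align}
&u^k\in\nabla f(x^k)+\partial P(x^k)+\nabla g(x^k)\lambda^k,\qquad\lambda^k\in\cN_C(g(x^k)-w^k),\label{incl}\\
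&d(x^k)\le\dist\big(g(x^k),\cN_{\cK^*}(\lambda^k)\big)\le\tfrac\ve2+\|w^k\|,\label{feas}\\
&\ip{\lambda^k}{g(x^k)}=\tfrac\ve2\|\lambda^k\|+\ip{\lambda^k}{w^k},\label{comp}\\
&G_k\ge\tfrac{\nu_k}2e_k^2-\tfrac{\nu_k}8\delta_ke_k-\sigma_kRe_k\ge\tfrac{\nu_k}8e_k(3e_k-e_{k-1})-\sigma_kRe_k .\label{G}
\end{align}
For $k=0$ one has in addition
\begin{equation}\label{pen}
\frac{\rho_0}2\|w^0\|^2+\frac{\nu_0}8e_0(3e_0-e_{-1})-\sigma_0Re_0\le\Lambda\ve+\frac{\Lambda^2}{2\rho_0}.
\end{equation}
\end{lemma}

\begin{proof}
The first inclusion follows from \eqref{grad}. Let $s=g(x^k)+\lambda^{k-1}/\rho_k$ and $\pi=\Pi_{\cK^*}(s)$. Then $\Pi_C(s)=s-S(s)=g(x^k)-w^k$, which gives the second inclusion. That inclusion and the formula for the support function of $C$ give \eqref{comp}.

By \eqref{S}, $\lambda^k$ is a nonnegative multiple of $\pi$. By the Moreau decomposition, $s-\pi$ lies in $-\cK$ and is orthogonal to $\pi$. Hence $\lambda^k\in\cK^*$ and $s-\pi\in\cN_{\cK^*}(\lambda^k)\subseteq-\cK$. Now \eqref{feas} follows from $g(x^k)-(s-\pi)=w^k+\pi-S(s)$ and $\|\pi-S(s)\|\le\ve/2$.

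By \eqref{incl}, for all $x\in\dom(P)$,
\begin{equation}\label{lag}
F(x)+\ip{\lambda^k}{g(x)}\ge F(x^k)+\ip{\lambda^k}{g(x^k)}+\ip{u^k}{x-x^k}+\tfrac\mu2\|x-x^k\|^2 .
\end{equation}
Take $x=x^*$, and use $\ip{\lambda^k}{g(x^*)}\le0$, $u^k=v^k-\sigma_ky^k$ and $\ip{y^k}{x^k-x^*}\ge e_k^2-Re_k$. This gives the first inequality in \eqref{G}. The second follows from $\delta_k\le e_k+e_{k-1}$.

Finally, $\lambda^0=\rho_0w^0$, so \eqref{comp} gives $\ip{\lambda^0}{g(x^0)}\ge\rho_0\|w^0\|^2$. With \eqref{Lam} and \eqref{feas},
\[
G_0\le\Lambda(\ve+\|w^0\|)-\rho_0\|w^0\|^2\le\Lambda\ve+\frac{\Lambda^2}{2\rho_0}-\frac{\rho_0}2\|w^0\|^2 .
\]
Combining this with \eqref{G} proves \eqref{pen}.
\end{proof}

The next lemma is the core of the analysis. It compares consecutive iterates with each other and never with a dual solution.

\begin{lemma}\label{lem:pot}
Let $E_k=\|w^k\|^2+a_k\delta_k^2-\tau^2\|y^k\|^2$. Then $E_k+\tau^2\delta_k^2\le E_{k-1}$ for every iteration $k\ge1$ that is performed.
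\end{lemma}

\begin{proof}
Add \eqref{lag} for index $k$ at $x=x^{k-1}$ to \eqref{lag} for index $k-1$ at $x=x^k$. Then use \eqref{incl} and the monotonicity of $\cN_C$. The result is
\begin{align*}
\ip{u^k-u^{k-1}}{x^k-x^{k-1}}&\ge\mu\delta_k^2+\ip{\lambda^k-\lambda^{k-1}}{g(x^k)-g(x^{k-1})}\\
&\ge\mu\delta_k^2+\rho_k\ip{w^k}{w^k-w^{k-1}}\\
&\ge\mu\delta_k^2+\frac{\rho_k}2\big(\|w^k\|^2-\|w^{k-1}\|^2\big).
\end{align*}
Since $\sigma_{k-1}=2\sigma_k$, we have $u^k-u^{k-1}=v^k-v^{k-1}-\tau^2\rho_k(y^k-2y^{k-1})$. Moreover,
\[
2\ip{y^k-2y^{k-1}}{y^k-y^{k-1}}=3\delta_k^2-\|y^k\|^2+\|y^{k-1}\|^2 .
\]
Multiplying the inequality above by $2/\rho_k$ therefore yields
\begin{align*}
&\big(\|w^k\|^2-\tau^2\|y^k\|^2\big)-\big(\|w^{k-1}\|^2-\tau^2\|y^{k-1}\|^2\big)+(2a_k+\tau^2)\delta_k^2\\
&\qquad\le\frac2{\rho_k}\big(\|v^k\|+\|v^{k-1}\|\big)\delta_k\le\frac{a_k}4\delta_k^2+\frac{a_{k-1}}2\delta_{k-1}\delta_k\le\frac{a_k}2\delta_k^2+\frac{a_{k-1}}4\delta_{k-1}^2,
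\end{align*}
where the last step uses $a_{k-1}\le a_k$. The assertion follows by rearranging.
\end{proof}

\begin{lemma}\label{lem:w}
Suppose that the run is not rejected, and let $k$ be an iteration that is performed. Then
\begin{equation}\label{wk}
\|w^k\|\le\frac{7\ve}{16},\qquad d(x^k)\le\ve,\qquad\ip{\lambda^k}{g(x^k)}\ge\frac\ve{16}\|\lambda^k\| .
\end{equation}
If moreover $\tau\|y^k\|\le\ve/4$, then
\begin{equation}\label{uk}
\|u^k\|\le\ve\sqrt{\nu_k\rho_k},\qquad\|\lambda^k\|\le16\Lambda+32\rho_kR^2 .
\end{equation}
\end{lemma}

\begin{proof}
By admissibility, $\tau=0$ or $\delta_0=\|y^0\|$. So $E_0=\|w^0\|^2+\mu\delta_0^2/\rho_0$, and this is at most $\ve^2/16$ by the test in step 4. In particular, $\|w^0\|\le\ve/4$. If $k\ge1$, the run was not aborted at iteration $k-1$, so $\tau\|y^{k-1}\|\le\ve/4$. Lemma \ref{lem:pot} and $a_k\ge\tau^2$ give
\[
\|w^k\|^2+2\tau^2\delta_k^2\le E_0+\tau^2\|y^k\|^2\le\frac{\ve^2}{16}+2\tau^2\|y^{k-1}\|^2+2\tau^2\delta_k^2 .
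\]
Hence $\|w^k\|^2\le3\ve^2/16\le(7\ve/16)^2$. The rest of \eqref{wk} follows from \eqref{feas} and \eqref{comp}.

Now let $\tau\|y^k\|\le\ve/4$. Then $E_k\le E_0$ implies $a_k\delta_k^2\le\ve^2/8$, and so
\[
\|u^k\|\le\frac{\nu_k\delta_k}8+\sigma_k\|y^k\|\le\sqrt{\nu_k\rho_k}\Big(\frac{\sqrt{a_k}\,\delta_k}8+\tau\|y^k\|\Big)\le\ve\sqrt{\nu_k\rho_k}.
\]
Apply $\frac\nu4e^2-be\ge-b^2/\nu$ twice in the first inequality of \eqref{G}. Since $\sigma_k\le\nu_k$, $\tau\le\ve$ and $R\ge1$, we get $-G_k\le\nu_k\delta_k^2/64+\sigma_kR^2\le2\rho_k\ve^2R^2$. Therefore, by \eqref{wk} and \eqref{Lam},
\[
\frac\ve{16}\|\lambda^k\|\le F^*-F(x^k)-G_k\le\Lambda\ve+2\rho_k\ve^2R^2 .
\]
As $\ve\le1$, this completes the proof of \eqref{uk}.
\end{proof}

These lemmas yield the three theorems.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sweep}}]
(i) We use induction on $k$, starting from $e_{-1}\le15R$. For $k=0$ the bound on $\nu_k$ is part of admissibility. For $k\ge1$ the test in step 5 failed at iteration $k-1$. By the induction hypothesis,
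\[
\ve<\|u^{k-1}\|\le\nu_{k-1}\big(\delta_{k-1}/8+\|y^{k-1}\|\big)\le2\nu_k(30R/8+16R)\le40R\nu_k .
\]
Suppose that $e_k>15R$. Then \eqref{G}, $e_{k-1}\le15R$ and $\sigma_k\le\nu_k$ give
\[
G_k\ge\frac{\nu_k}8e_k(3e_k-23R)>41\nu_kR^2 .
\]
On the other hand, \eqref{far} gives $G_k\le Rd(x^k)-\ip{\lambda^k}{g(x^k)}$. If $k\ge1$, the run was not rejected, and \eqref{wk} yields $G_k\le R\ve\le40\nu_kR^2$. If $k=0$, then \eqref{feas}, \eqref{comp} and admissibility yield
\[
G_0\le\frac{R\ve}2+R\|w^0\|-\rho_0\|w^0\|^2\le\frac{R\ve}2+\frac{R^2}{4\rho_0}\le\nu_0R^2 .
\]
Both cases contradict the lower bound on $G_k$.

(ii) A rejected run ends at $k=0$. In any other run, if $\nu_k\rho_k\le1$, then either the condition in step 6 holds or $\|u^k\|\le\ve$ by \eqref{uk}. So the run ends by that iteration. If it ends as solved, \eqref{incl}, \eqref{feas} and \eqref{wk} give \eqref{kkt} and $\ip{\lambda^k}{g(x^k)}\ge0$. Then \eqref{lag} at $x^*$ gives $F(x^k)\le F^*+\ve e_k\le F^*+15R\ve$.

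(iii) Let $z^*$ minimize $\phi_k+P$. By (i), $\delta_k\le30R$, so $\|x^k-z^*\|\le\|v^k\|/\nu_k\le4R$. Thus $\|z^*-x^*\|\le19R$ and $\|x^{k-1}-z^*\|\le34R$, which shows that $B(z^*,2\|x^{k-1}-z^*\|)\subseteq\cQ$. Since $S$ is nonexpansive and $S(g(x^*))=0$,
\[
\rho_k\big\|S(g(x)+\lambda^{k-1}/\rho_k)\big\|\le\|\lambda^{k-1}\|+90\rho_kL_gR\qquad\forall x\in\cQ .
\]
By \eqref{grad}, $\nabla\phi_k$ is then Lipschitz continuous on $\cQ$ with constant
\[
L=\nu_k+L_{\nabla f}+L_{\nabla g}\|\lambda^{k-1}\|+\rho_k\big(L_g^2+90L_{\nabla g}L_gR\big).
\]
We have $\|\lambda^{k-1}\|\le16\Lambda+64\rho_kR^2$, trivially for $k=0$ and by \eqref{uk} for $k\ge1$. Hence $L=\cO(\nu_k+L_\ve+\rho_kH)$, and Theorem \ref{thm:inner} gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cvx}}]
In the run with indices $(j,i)$ we have $\nu_k=2^{K-i-k}\ve$ and $\nu_k\rho_k=4^{K-k}$. Since $K\ge j\ge i$, the input is admissible. By Theorem \ref{thm:sweep}, the run has at most $K+1$ iterations, and a solved run has the required output.

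We first bound the number of rounds. Let $i^*=\lceil\log_2(64R)\rceil$. If $i\ge i^*$, then $\tau\|y^k\|\le16R\tau\le\ve/4$, so the run is not aborted. Next, insert $\nu_0=\sigma_0$, $e_{-1}\le R$ and $\frac38e_0^2-\frac98Re_0\ge-R^2$ in \eqref{pen}. This gives
\[
\|w^0\|^2\le2\tau^2R^2+\frac{2\Lambda\ve}{\rho_0}+\frac{\Lambda^2}{\rho_0^2}.
\]
If $i\ge i^*$ and $K\ge\log_2\Lambda$, then $\tau R\le\ve/64$ and $\rho_0=2^{K+i}/\ve\ge64\Lambda/\ve$. The right-hand side is then less than $\ve^2/16$, so the run is not rejected.

Let $J$ be the least $j\ge i^*$ with $j2^{j-i^*}\ge\log_2\Lambda$. In round $J$, no run with $i\ge i^*$ is aborted, and the run with $i=i^*$ cannot be rejected. So the algorithm stops by round $J$. Put $\omega=\log_2(2\Lambda)$. If $J=i^*$, then $J2^{J-i^*}\le\log_2(128R)\le7\omega$. Otherwise the minimality of $J$ gives $J2^{J-i^*}\le4\omega$. In both cases
\begin{equation}\label{J}
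J=\cO(\omega),\qquad J2^J=\cO(R\omega).
\end{equation}

We now bound the cost of round $j$. By Theorem \ref{thm:sweep}(iii), iteration $k$ of the run $(j,i)$ costs $\cO\big(2^i\sqrt H/\ve+\sqrt{L_\ve/\nu_k}\big)$. A rejected run has one iteration, with $\nu_0\ge2^{j-i}\ve$. Summing over $i$, the rejected runs cost $\cO\big(2^j\sqrt H/\ve+\sqrt{L_\ve/\ve}\big)$. The round contains at most one other run. In that run $(K+1)2^i\le2j2^j$, and $\nu_k$ is halved at each step while remaining at least $\ve/(40R)$. Hence round $j$ costs
\[
\cO\big(j2^j\sqrt H/\ve+\sqrt{RL_\ve/\ve}\,\big).
\]
Summing over $j\le J$ and using \eqref{J} gives \eqref{Ncvx}. By Lemma \ref{lem:ass}(ii), $\Lambda_\ve$ and $L_\ve$ are $\cO(\ve^{-1})$, and they stay bounded as $\ve\downarrow0$ if a multiplier exists. This proves the last statement.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sc}}]
Since $\mu\ge\ve/R$, Theorem \ref{thm:sweep}(i) shows by induction that every run has admissible input. Let $\hat x_j$ and $\hat w_j$ denote the vectors $x^0$ and $w^0$ of run $j$. For $j\ge-1$ put
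\[
\hat e_j=\|\hat x_j-x^*\|,\qquad\hat\rho_j=2^j/\mu,\qquad T_j=\Lambda\ve+\Lambda^2/\hat\rho_j .
\]
From \eqref{pen} with $\sigma_0=0$, and from $\hat e_j\hat e_{j-1}\le\hat e_j^2+\hat e_{j-1}^2/4$, we get
\[
\frac{\hat\rho_j}2\|\hat w_j\|^2+\frac\mu4\hat e_j^2\le\frac\mu{32}\hat e_{j-1}^2+T_j .
\]
We have $\mu\hat e_{-1}^2\le\mu\Lambda^2\le8T_{-1}$. If $\mu\hat e_{j-1}^2\le8T_{j-1}$, then $T_{j-1}\le2T_j$ shows that the right-hand side is at most $\frac32T_j$. By induction, $\mu\hat e_j^2\le6T_j$ and $\hat\rho_j\|\hat w_j\|^2\le3T_j$ in every run. Consequently,
\[
\|\hat w_j\|^2+\frac\mu{\hat\rho_j}\|\hat x_j-\hat x_{j-1}\|^2\le\frac{(3+12+32)T_j}{\hat\rho_j}=47\Big(\frac{\Lambda\ve}{\hat\rho_j}+\frac{\Lambda^2}{\hat\rho_j^2}\Big).
\]
This is less than $\ve^2/16$ once $\hat\rho_j\ge1000\Lambda/\ve$. As $\hat\rho_0\le\Lambda/\ve$, the first run $J$ that is not rejected has $\hat\rho_J\le2000\Lambda/\ve$. It cannot be aborted, so by Theorem \ref{thm:sweep}(ii) it ends as solved at some iteration $k\le J$.

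Each of the penalty values $\hat\rho_0,\dots,\hat\rho_J$ is thus used at most twice. By Theorem \ref{thm:sweep}(iii), the total cost is
\[
\sum_{j=0}^J\cO\Big(1+\sqrt{L_\ve/\mu}+\sqrt{H\hat\rho_j/\mu}\Big).
\]
Since $2^J\le2000\mu\Lambda/\ve$ and $\mu\Lambda/\ve\ge1$, this gives \eqref{Nsc}. The last statement follows from Lemma \ref{lem:ass}(ii).
\end{proof}

\subsection{Proof of the main result in Section \ref{sec:low}}\label{sec:p3}

We use chain instances and a resisting oracle in the manner of \cite{NY,OX}. The idea of dividing a chain between two proximal oracles is taken from \cite{WS}.

Let $N\ge2$, $n=m=3N+1$ and $q>0$, and let $b_1,\dots,b_{2N+1}\in\rr^n$ be orthonormal. Define two orthonormal families
\[
a_j=\frac{b_{2j-1}+b_{2j}}{\sqrt2},\qquad c_j=\frac{b_{2j}-qb_{2j+1}}{\sqrt{1+q^2}}\qquad(1\le j\le N).
\]
With $\kappa=(2+2q^2)^{-1/2}$, the only nonzero inner products between the families are $\ip{a_j}{c_j}=\kappa$ and $\ip{a_{j+1}}{c_j}=-q\kappa$. Let $V=\spn\{a_1,\dots,a_N\}$, and let $P$ be the indicator function of the unit ball of $V$. Let $W$ be the span of a prescribed subfamily of $b_1,c_1,\dots,c_N$, and put $\cK=W^\perp$. Then $\cK^*=W$ and $d(x)=\|\Pi_Wg(x)\|$.

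\begin{lemma}\label{lem:resist}
Suppose that $f$ and $g$ depend on the vectors $b_i$ only through $b_1$ and $b_2$, and consider a deterministic method that terminates on all these instances. The $b_i$ can be chosen so that either the method makes at least $N-1$ proximal and projection operations, or its output satisfies $\ip{a_N}x=\ip{c_N}\lambda=0$.
\end{lemma}

\begin{proof}
Fix $b_1$ and $b_2$, which determines $f$ and $g$. Let $z_t$ be the argument of the $t$th proximal or projection operation, where $t\le N-2$. On receiving it, extend the orthonormal system by vectors $b_{2t+1},b_{2t+2}$ orthogonal to $z_1,\dots,z_t$. All later $b_i$ will also be orthogonal to $z_t$. So $\Pi_Vz_t$ and $\Pi_Wz_t$ are determined by the vectors already chosen. The same holds for $\prox_{aP}(z_t)$, which is the projection of $\Pi_Vz_t$ onto the unit ball.

If the method asks for an $(N-1)$th operation, complete the system orthogonally to $z_1,\dots,z_{N-2}$. If it stops after $T\le N-2$ operations, choose $b_{2T+3},\dots,b_{2N+1}$ orthogonal to $z_1,\dots,z_T$, $x$ and $\lambda$. This is possible because $2N+1+T+2\le n$. These vectors include $b_{2N-1}$, $b_{2N}$ and $b_{2N+1}$, which proves the claim.
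\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:low}}]
(i) Take $W=\spn\{c_1,\dots,c_N\}$, $f(x)=-\beta\ip{a_1}x$ and $g(x)=x$, with
\[
q=1-4\ve,\qquad\beta=\sqrt{\ve D_\ve}\le1,\qquad N=1+\lfloor\log(2D_\ve)/(16\ve)\rfloor .
\]
Here $\kappa\ge1/2$ and $1-q^2\ge4\ve$. The vector $\lambda^*=(\beta/\kappa)\sum_jq^{j-1}c_j$ satisfies $\Pi_V\lambda^*=\beta a_1$. So $x^*=0$ is optimal and $\lambda^*$ is a multiplier. Its norm is at most $2\beta/\sqrt{1-q^2}\le\sqrt{D_\ve}\le D$, so the instance lies in $\cP(0,D)$.

Let $(x,\lambda)$ be an $\ve$-KKT solution. Write $x=\sum_j\xi_ja_j$ and $\lambda=\sum_j\theta_jc_j$, and put $\xi_{N+1}=\theta_0=0$. Since $\ip{c_j}x=\kappa(\xi_j-q\xi_{j+1})$,
\[
\ve\ge\|\Pi_Wx\|\ge\kappa(1-q)\|x\|\ge2\ve\|x\| .
\]
Thus $\|x\|\le1/2$ and $\partial P(x)=V^\perp$. The first residual in \eqref{kkt} is therefore $\|r\|$, where $r_j=\ip{a_j}{\lambda-\beta a_1}$. From $\ip{a_j}\lambda=\kappa(\theta_j-q\theta_{j-1})$ we obtain
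\begin{equation}\label{tele}
\sum_{j=1}^Nq^{N-j}r_j=\kappa\theta_N-\beta q^{N-1}.
\end{equation}
Also $q^{N-1}\ge e^{-8\ve(N-1)}\ge(2D_\ve)^{-1/2}$. If $\theta_N=0$, the Cauchy--Schwarz inequality would give $\|r\|\ge\beta q^{N-1}\sqrt{1-q^2}\ge\sqrt2\,\ve$, which is impossible. So $\ip{c_N}\lambda\ne0$, and Lemma \ref{lem:resist} proves (i).

(ii) Take $W=\spn\{b_1,c_1,\dots,c_{N-1}\}$, $f(x)=\frac12\|x\|^2$ and $g(x)=x-\beta b_1/\sqrt2$, with
\[
q=1,\qquad N=\big\lfloor\tfrac13\sqrt{D_\ve/\ve}\big\rfloor,\qquad\beta=3\ve\sqrt N .
\]
For $x=\sum_j\xi_ja_j$,
\[
d(x)^2=\tfrac12(\xi_1-\beta)^2+\tfrac14\sum_{j<N}(\xi_j-\xi_{j+1})^2 .
\]
The only feasible point of $V$ is $x^*=\beta\sum_ja_j$, and $\|x^*\|=3\ve N\le1$. The vector
\[
\lambda^*=-\sqrt2\,\beta Nb_1+2\beta\sum_{j<N}(N-j)c_j
\]
satisfies $\Pi_V(x^*+\lambda^*)=0$ and $\ip{\lambda^*}{g(x^*)}=0$, so it is a multiplier. Its norm is at most $2\beta N^{3/2}=6\ve N^2\le D$, so the instance lies in $\cP(1,D)$. If $\xi_N=0$, then
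\[
\beta=(\beta-\xi_1)+\sum_{j<N}(\xi_j-\xi_{j+1})\le2\sqrt N\,d(x),
\]
and hence $d(x)\ge3\ve/2$. So every $\ve$-KKT solution has $\ip{a_N}x\ne0$, and Lemma \ref{lem:resist} proves (ii).

(iii) This part uses a different instance. Let $T=\lfloor1/(20\ve)\rfloor$ and $N=2T$, and let $b_1,\dots,b_N\in\rr^{3T}$ be orthonormal. For $z\in\rr^{3T}$ put $\xi_j=\ip{b_j}z$ for $j\ge1$, and let $\xi_0=\beta=1/(2\sqrt N)$. Define
\[
h(z)=\frac18\sum_{j=1}^N(\xi_j-\xi_{j-1})^2+\frac12\Big(\|z\|^2-\sum_{j=1}^N\xi_j^2\Big).
\]
This function is nonnegative and vanishes at $z^*=\beta\sum_jb_j$, where $\|z^*\|=1/2$. The eigenvalues of its Hessian lie in $[1/(4N^2),1]$, because $\zeta_0=0$ implies $N^{-2}\sum_j\zeta_j^2\le\sum_j(\zeta_j-\zeta_{j-1})^2\le4\sum_j\zeta_j^2$. With $Z=\{z:\|z\|\le1/2\}$, take
\[
x=(z,t),\qquad f(x)=t,\qquad g(x)=h(z)-4\ve t,\qquad\cK=\rr_+,
\]
and let $P$ be the indicator function of $Z\times[-\frac12,\frac12]$. This instance lies in $\cP(0,\infty)$.

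At an $\ve$-KKT solution, $g(x)\le\ve$ forces $t\ge-1/4$. The $t$-component of the first condition in \eqref{kkt} then gives $1-4\ve\lambda\le\ve$, so $\lambda\ge1/(8\ve)$. The $z$-component gives $\dist(0,\nabla h(z)+\cN_Z(z))\le8\ve^2$. By strong convexity,
\begin{equation}\label{close}
\|z-z^*\|\le32N^2\ve^2\le0.32 .
\end{equation}
When the method evaluates $(g,\nabla g)$ for the $s$th time, at $(z_s,t_s)$, choose $b_s$ orthogonal to $z_1,\dots,z_s$ and to the earlier $b_j$. All later $b_j$ will also be orthogonal to $z_s$, so the answer depends only on $b_1,\dots,b_s$. If the method stops after fewer than $T$ evaluations, choose the remaining $b_j$ orthogonal to its output $z$ as well. Then at least $T$ of the $\xi_j$ vanish, and $\|z-z^*\|\ge\beta\sqrt T=1/\sqrt8$. This contradicts \eqref{close}.
\end{proof}

To justify Remark \ref{rem:low}(ii), modify the instance in (i) by taking $q=2$, $\beta=1$, any $N\ge2$, and $P$ equal to the indicator function of all of $V$. Then $x^*=\bar x=0$, all Lipschitz constants are at most $1$, and Lemma \ref{lem:resist} holds with the same proof. If $\theta_N=0$, then \eqref{tele} gives $\|r\|\ge\sqrt3/2$. So even $\ve=1/2$ requires $N-1$ operations, and $N$ is arbitrary.

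\section{Concluding remarks}\label{sec:end}

The order $\ve^{-1}\log\ve^{-1}$, which Lu and Mei obtained for convex problems with a Lagrange multiplier, is the exact worst-case order when no multiplier is assumed. With a multiplier, the logarithm of $\ve^{-1}$ gives way to the logarithm of its norm.

Our analysis assumes exact arithmetic and exact proximal and projection operations. We have not optimized the constants or tested the methods numerically. The search in Algorithm \ref{alg:cvx} may try extremely large penalty parameters, so the choice in Remark \ref{rem:known}(ii) is preferable when the required bounds are available. The lower bounds concern deterministic methods and use instances whose dimension grows with $\ve^{-1}$. We do not know whether they extend to randomized methods, or whether the logarithmic gap in the number of gradient evaluations between Theorems \ref{thm:cvx} and \ref{thm:low}(iii) can be closed.

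\begin{thebibliography}{99}\small

\bibitem{AZ} Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.

\bibitem{AH} Z. Allen-Zhu and E. Hazan. Optimal black-box reductions between optimization objectives. \emph{NeurIPS}, 2016.

\bibitem{ACT} R. Andrews, J. Carpentier, and A. Taylor. Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428, 2025.

\bibitem{ABDFR} A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander, and S. Roy. Level-set methods for convex optimization. \emph{Math. Program.}, 174, 2019.

\bibitem{BL} M. X. Burns and J. Liang. Improved analysis of restarted accelerated gradient and augmented Lagrangian methods via inexact proximal point frameworks. arXiv:2602.17878, 2026.

\bibitem{DLL} Q. Deng, G. Lan, and Z. Lin. Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319, 2024.

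\bibitem{GN} A. Gasnikov and Yu. Nesterov. Universal fast gradient method for stochastic composite optimization problems. arXiv:1604.05275, 2016.

\bibitem{LaMo13} G. Lan and R. D. C. Monteiro. Iteration-complexity of first-order penalty methods for convex programming. \emph{Math. Program.}, 138, 2013.

\bibitem{LaMo16} G. Lan and R. D. C. Monteiro. Iteration-complexity of first-order augmented Lagrangian methods for convex programming. \emph{Math. Program.}, 155, 2016.

\bibitem{LOZ} G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

\bibitem{LM} Z. Lu and S. Mei. Accelerated first-order methods for convex optimization with locally Lipschitz continuous gradient. \emph{SIAM J. Optim.}, 33, 2023. Theorem numbers refer to the preprint of June 2022, revised April 2023.

\bibitem{LZ} Z. Lu and Z. Zhou. Iteration complexity of first-order augmented Lagrangian methods for convex conic programming. arXiv:1803.09941, 2018.

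\bibitem{NPG} I. Necoara, A. Patrascu, and F. Glineur. Complexity of first-order inexact Lagrangian and penalty methods for conic convex programming. \emph{Optim. Methods Softw.}, 34:305--335, 2019.

\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{OX} Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 185, 2021.

\bibitem{Ro} R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. \emph{Math. Oper. Res.}, 1, 1976.

\bibitem{SS} M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. \emph{J. Convex Anal.}, 6, 1999.

\bibitem{SGW} A. Sujanani, S. Ghadimi, and H. Wolkowicz. Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods. arXiv:2608.03170, 2026.

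\bibitem{Ts} P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.

\bibitem{ZL} Z. Zhang and G. Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807, 2022.

\end{thebibliography}

\end{document}
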